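# Existence of Focal Points for Bayes-assisted Confidence Regions: A Curvature Criterion and Rigidity Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Frequentist, Assisted by Bayes (FAB) confidence region has a focal point if some parameter value belongs to it at every level. Cortinovis and Caron showed that natural exponential families always provide one. We ask which other models do so for every prior. For nondegenerate models in which the observation and the parameter have the same dimension, we give a necessary and sufficient condition. Its main part is a lower bound on the cross-curvature of the log-likelihood, lying strictly between two classical conditions of optimal transport. The focal point is then explicit. This covers the noncentral χ² and F models and multivariate logistic errors. For i.i.d. samples whose size exceeds the parameter dimension, only exponential families with a convex parameter set qualify. In dimension two or more, the Gaussian is the only location model with lighter than exponential tails that qualifies, yet every Student-t location model does. Finally, in curved models the failure is typical: for a fixed smooth prior, the peak of the p-value function falls short of one by an amount of exact order $n^{-d/4}$, and we find its limit law.

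## 1 Introduction

A confidence region is usually reported with a point estimate, and readers expect the region to contain the estimate. For regions obtained by inverting tests, this is not automatic. No parameter value need survive at all levels, and the region may be empty. Müller and Norets (2016) discuss this defect for regions of minimal weighted expected length.

The FAB regions of Pratt (1961, 1963), so named by Yu and Hoff (2018), are of this kind: they minimize prior expected volume subject to frequentist coverage. Cortinovis and Caron (2024) proved that the defect is absent in natural exponential families. There, the posterior mean of the natural parameter lies in the region at every level, and they call it the *focal point*. Their proof rests on the convexity of a cumulant function.

This raises a question that, to our knowledge, has not been considered: **which models have a focal point for every prior and every observation?** We call such models *focal*, and obtain the following results for smooth models with continuous data.

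(i) **A curvature criterion.** When the observation and the parameter have the same dimension, we characterize nondegenerate focal models by a convex range condition and a fourth-order differential inequality. The focal point is the posterior mean in a data-dependent parameterization.

(ii) **Rigidity, and a heavy-tailed exception.** Focality characterizes exponential families among i.i.d. models, and the Gaussian among light-tailed multivariate location models. Student-t location models are focal in all dimensions, with a focal point on which every prior has bounded influence.

(iii) **The size of the failure.** In large samples we determine the confidence level below which the region is empty, in terms of the statistical curvature of Efron (1975).

The criterion in (i) draws on the regularity theory of optimal transport (Ma, Trudinger and Wang, 2005; Loeper, 2009). Its closest relatives are the characterizations of nonnegative cross-curvature by Kim and McCann (2012), Figalli, Kim and McCann (2011), and Léger, Todeschi and Vialard (2024). Our passage from a local to a global inequality adapts an argument of Kim and McCann. In one dimension, the criterion becomes the third-order total positivity studied by Karlin (1957).

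Section 2 reduces focality to a two-point inequality. Sections 3, 4 and 5 treat (i), (ii) and (iii), and Section 6 discusses limitations. Proofs are in the Supplementary Material, Sections S1–S4.

## 2 FAB regions and focal sets

**Assumption 2.1.** The sets $\mathcal Y\subseteq\mathbb R^m$ and $\Theta\subseteq\mathbb R^d$ are open and connected. The observation $Y\in\mathcal Y$ has Lebesgue density $f_\theta(y)=e^{\ell(y,\theta)}$, where $\ell\in C^\infty(\mathcal Y\times\Theta)$.

This assumption is in force throughout. A *prior* is a nonzero Borel measure $\pi$ on $\Theta$, possibly improper, whose marginal $f(y)=\int f_\theta(y)\pi(d\theta)$ is finite and differentiable.

Let $\lambda_\theta(y)=\log\{f(y)/f_\theta(y)\}$. For $\alpha\in(0,1)$, let $k_\alpha(\theta)$ be the smallest $k$ with $P_\theta(\lambda_\theta(Y)\le k)\ge1-\alpha$. The FAB region and its p-value function are
$$C_\alpha(y)=\{\theta:\lambda_\theta(y)\le k_\alpha(\theta)\},\qquad p_y(\theta)=P_\theta\{\lambda_\theta(Y)\ge\lambda_\theta(y)\}.$$
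By the definition of a quantile,
$$\{p_y>\alpha\}\subseteq C_\alpha(y)\subseteq\{p_y\ge\alpha\}.\tag{1}$$
If $\pi$ is a probability measure, Markov's inequality gives
$$p_y(\theta)\le f_\theta(y)/f(y).\tag{2}$$

**Focal points.** The *focal set* is $F(y)=\bigcap_\alpha C_\alpha(y)=\{p_y=1\}$, and its elements are the focal points. They can be described through
$$r_y(z,\theta)=\frac{f_\theta(z)}{f_\theta(y)},\qquad \varphi_y(\theta)=\nabla_y\ell(y,\theta).$$
When $m=d$, the map $\varphi_y$ is the data-dependent canonical parameter of Fraser and Reid (1995).

**Lemma 2.1.** *A point $\theta^*$ lies in $F(y)$ if and only if*
$$r_y(z,\theta^*)\le \frac{f(z)}{f(y)}=\mathbb E[r_y(z,\theta)\mid y]\quad\text{for all }z\in\mathcal Y.\tag{3}$$
*In that case $\varphi_y(\theta^*)=\nabla\log f(y)$.*

**Definition 2.1.** The model is *focal* if $F(y)\ne\emptyset$ for every $y$ and every finitely supported prior.

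Every finitely supported distribution is the posterior at $y$ of some prior. By Lemma 2.1 and induction on the number of atoms, a model is therefore focal if and only if the following holds. For all $y,\theta_0,\theta_1$ and $t\in(0,1)$, there is $\theta_t\in\Theta$ with
$$r_y(z,\theta_t)\le(1-t)\,r_y(z,\theta_0)+t\,r_y(z,\theta_1)\quad\text{for all }z.\tag{4}$$
Any such point satisfies
$$\varphi_y(\theta_t)=(1-t)\varphi_y(\theta_0)+t\varphi_y(\theta_1).\tag{5}$$

The next result shows that finite support is only a convenience, and that a failure of focality produces empty regions.

**Proposition 2.1.** *Suppose that, for each compact $K\subset\mathcal Y$, $\sup_{y\in K}f_\theta(y)\to0$ as $\theta$ leaves the compact subsets of $\Theta$.*

*(a) If the model is focal, then $F(y)\neq\emptyset$ for every proper prior and every $y$.*

*(b) Otherwise, there are a proper prior with a smooth positive density and an $\alpha\in(0,1)$ such that $C_\alpha(y)=\emptyset$ for all $y$ in a nonempty open set.*

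## 3 A curvature criterion

Let $M(y,\theta)$ be the matrix with entries $\partial_{y_i}\partial_{\theta_j}\ell$.

**Assumption 3.1.** We have $m=d$, and $M$ is everywhere invertible. Each $\varphi_y$ is injective. For each $\theta$, the score $y\mapsto\nabla_\theta\ell(y,\theta)$ is injective and has convex range.

For $\xi,\zeta\in\mathbb R^d$, write $D_\xi=\xi^\top\nabla_y$ and $D_\zeta=\zeta^\top\nabla_\theta$, and set
$$\mathfrak S(\xi,\zeta)=D_\xi^2D_\zeta^2\ell-(\nabla_\theta D_\xi^2\ell)^\top M^{-1}(\nabla_yD_\zeta^2\ell).$$
Up to normalization, this is the Ma–Trudinger–Wang tensor, or cross-curvature, of the transport cost $-\ell$.

**Theorem 3.1.** *Under Assumption 3.1, the following are equivalent.*

*(i) The model is focal.*

*(ii) For every $y$, the set $\varphi_y(\Theta)$ is convex, and each $r_y(z,\cdot)\circ\varphi_y^{-1}$ is a convex function on it.*

*(iii) For every $y$, the set $\varphi_y(\Theta)$ is convex, and at every $(y,\theta)$,*
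$$\mathfrak S(\xi,\zeta)\ge-2\,(\xi^\top M\zeta)^2\quad\text{for all }\xi,\zeta.\tag{6}$$

*When these hold, every prior, proper or not, has exactly one focal point at each $y$. The function $\varphi_y$ is posterior integrable, and the focal point is*
$$\widehat\theta^{\mathrm{FAB}}(y)=\varphi_y^{-1}\big(\mathbb E[\varphi_y(\theta)\mid y]\big).\tag{7}$$

In a natural exponential family, $\mathfrak S=0$ and $\varphi_y$ is a translate of the natural parameter, so (7) is the estimator of Cortinovis and Caron. Such families satisfy (6) with room to spare whenever $\xi^\top M\zeta\neq0$.

**Remark 3.1.** Condition (6) follows from nonnegative cross-curvature, $\mathfrak S\ge0$. It implies the weak Ma–Trudinger–Wang condition, which requires $\mathfrak S\geq 0$ only when $\xi^\top M\zeta=0$. These two classical conditions correspond to replacing the arithmetic mean in (4) by the geometric mean (Léger, Todeschi and Vialard, 2024) and by the maximum (Loeper, 2009), respectively. Example 3.3 shows that both implications are strict.

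### 3.1 Scalar models

**Corollary 3.1.** *Let $m=d=1$ and $\partial_y\partial_\theta\ell>0$. The model is focal if and only if*
$$\det\big(\partial_y^i\partial_\theta^jf_\theta(y)\big)_{i,j=0,1,2}\ge0\quad\text{everywhere.}$$

This is the differential form of Karlin's Pólya type 3 condition, and its sufficiency is in essence a variation-diminishing property.

**Example 3.1.** Let $f_\theta(y)=a(\theta)h(y)\sum_{k\ge0}c_k(\theta y)^k$, with $\theta,y,c_k>0$. After a monotone change of $y$, this includes the noncentral χ², the noncentral F and the squared multiple correlation coefficient.

Use the variables $\log y$ and $\log\theta$. The factors $a$ and $h$ do not affect the signs in Corollary 3.1. Without them, the matrix has entries $\sum_kc_k(\theta y)^kk^{i+j}$ and is positive definite. Its leading minors of orders two and three give both conditions, so these models are focal. With $\tau(x)=\sum kc_kx^k/\sum c_kx^k$, the focal point solves
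$$\tau(\widehat\theta^{\mathrm{FAB}}y)=\mathbb E[\tau(\theta y)\mid y].$$

### 3.2 Log-concave location models

A *location model* has $\mathcal Y=\Theta=\mathbb R^d$ and $f_\theta(y)=e^{-\Psi(y-\theta)}$. We specify $\Psi$ up to an additive constant.

**Corollary 3.2.** *Suppose $\nabla^2\Psi$ is everywhere positive definite, and define $V$ by $V(\nabla\Psi(x))=\nabla^2\Psi(x)$. The model is focal if and only if $p\mapsto(\xi^\top p)^2-\xi^\top V(p)\xi$ is convex for every $\xi$.*

For the weak Ma–Trudinger–Wang condition on costs of this form, see Khan, Zhang and Zheng (2020).

**Example 3.2.** For independent logistic errors, $\Psi(x)=2\sum_i\log\cosh(x_i/2)$ and $V(p)=\frac12\operatorname{diag}(1-p_i^2)$. The model is focal. For any prior, product or not, the joint region has focal point
$$\widehat\theta_i^{\mathrm{FAB}}(y)=y_i+2\operatorname{artanh}\mathbb E\Big[\tanh\frac{\theta_i-y_i}2\,\Big|\,y\Big].$$

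**Example 3.3.** For $d=1$, the condition reads $V''\le2$. If $\Psi=\cosh$, then $V(p)=(1+p^2)^{1/2}$ and $0<V''\le1$. This model is focal although its cross-curvature is negative.

If $\Psi(x)=(1+x^2)^{1/2}$, then $V(p)=(1-p^2)^{3/2}$ and $V''\to\infty$ as $|p|\to1$. The hyperbolic model is thus not focal, despite its monotone likelihood ratio. The weak Ma–Trudinger–Wang condition holds trivially when $d=1$.

## 4 Rigidity theorems

Assumption 3.1 is not needed in this section.

### 4.1 Independent samples

Let $Y=(X_1,\dots,X_n)$, where the $X_i$ are i.i.d. from a model $e^{\ell_1(x,\theta)}$ satisfying Assumption 2.1.

**Theorem 4.1.** *Suppose that $n\ge d+1$, or that $n\ge2$ and $\nabla_x\nabla_\theta\ell_1$ has rank $d$ at some point. The model for $Y$ is focal if and only if*
$$\ell_1(x,\theta)=\eta(\theta)^\top T(x)-\psi(\theta)+\log h(x)$$
*for some $\eta:\Theta\to\mathbb R^k$, $k\le d$, with convex range.*

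This is a converse to Theorem 5.1 of Cortinovis and Caron (2024), in the spirit of the Darmois–Koopman–Pitman theorem. Empty regions can occur at any prescribed level, as the next example shows.

**Example 4.1.** Take two logistic observations with common location, and the flat prior. By invariance, $k_\alpha$ does not depend on $\theta$, so $C_\alpha(y)$ is the set where the posterior density is at least $e^{-k_\alpha}$.

At $y=(-R,R)$, this density is proportional to $(\cosh\theta+\cosh R)^{-2}$. It stays above a quarter of its maximum on $[-R,R]$, so its maximum is at most $2/R$. For every $\alpha$, the region is therefore empty when $|x_1-x_2|>4e^{k_\alpha}$.

### 4.2 Location models and their tails

**Theorem 4.2.** *Let $d\ge2$. A location model with $\Psi(x)/|x|\to\infty$ as $|x|\to\infty$ is focal if and only if it is Gaussian.*

Neither symmetry nor log-concavity is assumed. Examples 3.2 and 3.3 show that the conditions on the tails and on the dimension cannot be dropped. Taking $\Psi(x)=\cosh x_1+\cosh x_2$ also shows that a product of focal models need not be focal.

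Heavy tails allow focality even when $\varphi_y$ is not injective.

**Theorem 4.3.** *Let $f_\theta(y)\propto(\nu+|y-\theta|^2)^{-(\nu+d)/2}$, with $\nu>0$ and $d\ge1$. For any prior, put*
$$\bar\mu=\mathbb E\Big[\frac{\theta-y}{\nu+|\theta-y|^2}\,\Big|\,y\Big].$$
*Then $4\nu|\bar\mu|^2\le1$, and the closed ball of radius $\sqrt\nu$ around $y$ contains exactly one focal point, namely*
$$\widehat\theta^{\mathrm{FAB}}(y)=y+\frac{2\nu\bar\mu}{1+\sqrt{1-4\nu|\bar\mu|^2}}.$$

With a Gaussian likelihood, bounded influence requires a tail condition on the prior. Here $|\widehat\theta^{\mathrm{FAB}}(y)-y|\le\sqrt\nu$ for all priors.

### 4.3 Summary

| Model | One observation | Two or more i.i.d. observations |
|---|---|---|
| Gaussian location | Focal | Focal |
| Logistic location, any $d$ | Focal | Not focal |
| Student-t location, any $d$ | Focal | Not focal |
| Hyperbolic location, $d=1$ | Not focal | Not focal |

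## 5 The size of the failure in large samples

Theorem 4.1 leaves open whether the failure requires an unusual prior or an unlikely sample. To address this, fix the prior, let the $X_i$ be drawn under $\theta_0$, and put
$$D_n=1-\sup_\theta p_Y(\theta).$$
By (1), the region is empty when $1-\alpha<D_n$ and nonempty when $1-\alpha>D_n$. Derivatives in this section are in $\theta$.

**Assumption 5.1.** There is a closed ball $N\subset\Theta$ centered at $\theta_0$ for which the following hold. Here $\mathcal H$ is the class of functions $H$ with $\int(1+|H|)^k\sup_{\theta\in N}e^{\ell_1(x,\theta)}dx<\infty$ for all $k$.

(a) The derivatives of $\ell_1$ of orders one to four are bounded on $N$ by some $H\in\mathcal H$. The Fisher information $I(\theta)$ is positive definite on $N$.

(b) For each $\delta>0$ there are finitely many $w_j\in\mathcal H$ with $\mathbb E_{\theta_0}w_j<0$, such that each $\theta$ with $|\theta-\theta_0|>\delta$ satisfies $\ell_1(\cdot,\theta)-\ell_1(\cdot,\theta_0)\le w_j$ for some $j$.

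(c) The prior is a probability measure with a positive $C^2$ density $g$ on $N$.

Condition (b) is the covering used in the consistency proof of Wald (1949), with a moment requirement added. Student-t and logistic location models satisfy (a) and (b).

Define
$$b=d+\operatorname{tr}(I^{-1}\nabla^2\ell_1),\qquad a=b-\mathbb E_\theta[b\nabla\ell_1]^\top I^{-1}\nabla\ell_1,\qquad \gamma=\{\mathbb E_{\theta_0}a(X_1,\theta_0)^2\}^{1/2}.$$
For $d=1$, $\gamma$ is Efron's statistical curvature at $\theta_0$.

**Theorem 5.1.** *Under Assumption 5.1, with $Z,Z'$ independent standard normal variables,*
$$n^{d/4}D_n\ \xrightarrow{\ \mathrm{law}\ }\ \frac{\gamma^{d/2}}{2^{d/2}\,\Gamma(1+d/2)}\ \mathbb E\big[(Z-Z')_+^{d/2}\mid Z\big].$$
*In particular, if $\gamma>0$, the probability that a focal point exists tends to zero.*

The limit does not depend on the prior. For $d=1$ its mean is $\Gamma(3/4)\gamma^{1/2}/\pi$. The Cauchy model has $\gamma^2=5/2$ (Efron, 1975), so the limit law gives $D_n$ a typical size of $0.49\,n^{-1/4}$. This is still about $0.05$ at $n=10^4$.

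## 6 Discussion

For an observation of the same dimension as the parameter, focal points exist well beyond exponential families. Formula (7) and Theorem 4.3 then supply an estimator to report with the FAB region. Replication removes this freedom, and in curved models the focal point is absent for most large samples.

These results concern all levels at once. At a fixed level and for a fixed smooth prior, Theorem 5.1 shows that empty regions become rare as $n$ grows. We have not characterized the models whose regions are never empty at one given level. Discrete observations and nuisance parameters are also outside our setting.

## References

Breiman, L. (1968). *Probability*. Addison-Wesley.

Cortinovis, S. and Caron, F. (2024). Bayes-assisted confidence regions: focal point estimator and bounded-influence priors. arXiv:2410.20169.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6, 68–90.

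Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3, 1189–1242.

Figalli, A., Kim, Y.-H. and McCann, R. J. (2011). When is multidimensional screening a convex program? *J. Econom. Theory* 146, 454–478.

Fraser, D. A. S. and Reid, N. (1995). Ancillaries and third order significance. *Utilitas Math.* 47, 33–53.

Karlin, S. (1957). Pólya type distributions, II. *Ann. Math. Statist.* 28, 281–308.

Khan, G., Zhang, J. and Zheng, F. (2020). The geometry of positively curved Kähler metrics on tube domains. arXiv:2001.06155.

Kim, Y.-H. and McCann, R. J. (2012). Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *J. Reine Angew. Math.* 664, 1–27. Numbering as in arXiv:0806.0351.

Léger, F., Todeschi, G. and Vialard, F.-X. (2024). Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures. arXiv:2409.18112.

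Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. *Acta Math.* 202, 241–283.

Ma, X.-N., Trudinger, N. S. and Wang, X.-J. (2005). Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177, 151–183.

Müller, U. K. and Norets, A. (2016). Credibility of confidence sets in nonstandard econometric problems. *Econometrica* 84, 2183–2213.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34, 574–586.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105, 319–335.

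# Supplementary Material

## S1 Proofs of Section 2

### S1.1 Proof of Lemma 2.1

We have $p_y(\theta^*)=1$ exactly when the open set $\{z:\lambda_{\theta^*}(z)<\lambda_{\theta^*}(y)\}$ has probability zero under $\theta^*$. The density is positive, so this means that the set is empty, which is (3). The point $y$ then minimizes the differentiable function $\lambda_{\theta^*}$, whose gradient must vanish there. ∎

### S1.2 Proof of Proposition 2.1

(a) Normalize $\pi$, and let $\pi_k$ be the empirical measure of $k$ independent draws from it. Almost surely, the marginals $f^{(k)}$ converge to $f$ on a countable dense set containing $y$. Fix such a realization.

Let $\theta_k$ be a focal point for $\pi_k$ at $y$. By (2), $f_{\theta_k}(y)\ge f^{(k)}(y)\to f(y)>0$, so a subsequence converges to some $\theta^*\in\Theta$. Inequality (3) passes to the limit on the dense set, and then holds everywhere by continuity.

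(b) Choose a two-point probability prior $\pi$ and a point $y$ with $F(y)=\emptyset$. Fix a smooth positive probability density on $\Theta$ that decays fast enough for its marginal to be $C^1$. Form $\pi_k$ by spreading the atoms of $\pi$ into smooth bumps of radius $1/k$ and mixing in this density with weight $1/k$. Then $f^{(k)}\to f$ locally uniformly.

If the claim fails, there are $y_k\to y$ and points $\theta_k$ in the region $C_{1-1/k}(y_k)$ of $\pi_k$. By (1) and (2), $f_{\theta_k}(y_k)\ge(1-1/k)f^{(k)}(y_k)$. Hence $\theta_k\to\theta^*\in\Theta$ along a subsequence. Fatou's lemma gives
$$1-p_y(\theta^*)\le\liminf_k\int\mathbf 1\Big\{\frac{f^{(k)}(z)}{f_{\theta_k}(z)}<\frac{f^{(k)}(y_k)}{f_{\theta_k}(y_k)}\Big\}f_{\theta_k}(z)\,dz\le\liminf_k\frac1k=0.$$
Thus $\theta^*\in F(y)$, a contradiction. ∎

## S2 Proofs of Section 3

### S2.1 Proof of Theorem 3.1

By Assumption 3.1, the maps $\varphi_y$ and $\nabla_\theta\ell(\cdot,\theta)$ are diffeomorphisms onto open sets.

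Let $y_s$ and $\theta_t$ be smooth curves with velocities $\xi$ and $\zeta$ at the point considered. Put $A=\nabla_\theta D_\xi^2\ell$ and $B=\nabla_yD_\zeta^2\ell$. The chain rule gives
$$\partial_s^2\partial_t^2\ell(y_s,\theta_t)=D_\xi^2D_\zeta^2\ell+A^\top\ddot\theta+\ddot y^\top B+\ddot y^\top M\ddot\theta,$$
as well as $\partial_s^2\nabla_\theta\ell=A+M^\top\ddot y$ and $\partial_t^2\nabla_y\ell=B+M\ddot\theta$. Therefore
$$\partial_s^2\partial_t^2\ell(y_s,\theta_t)=\mathfrak S(\xi,\zeta)+(\partial_s^2\nabla_\theta\ell)^\top M^{-1}(\partial_t^2\nabla_y\ell);\tag{S1}$$
compare Kim and McCann (2012, Lemma 2.5).

**(i) ⇔ (ii).** Since $\varphi_y$ is injective, (4) and (5) together are exactly the convexity statements in (ii).

**(ii) ⇒ (iii).** Fix $y,\theta,\xi,\zeta$. For small $t$, put $\theta_t=\varphi_y^{-1}(\varphi_y(\theta)+tM\zeta)$, so that $\dot\theta_0=\zeta$. We have
$$\partial_s^2r_y(y+s\xi,\theta_t)\big|_{s=0}=\frac{D_\xi^2f_{\theta_t}(y)}{f_{\theta_t}(y)}=D_\xi^2\ell(y,\theta_t)+(\xi^\top\varphi_y(\theta_t))^2.$$
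As $\varphi_y(\theta_t)$ is affine in $t$, (S1) yields
$$\partial_t^2\,\frac{D_\xi^2f_{\theta_t}(y)}{f_{\theta_t}(y)}\Big|_{t=0}=\mathfrak S(\xi,\zeta)+2(\xi^\top M\zeta)^2.\tag{S2}$$
By (ii), the function $s\mapsto\partial_t^2r_y(y+s\xi,\theta_t)|_{t=0}$ is nonnegative, and it vanishes at $s=0$. Its second derivative there, which is (S2), is thus nonnegative.

**(iii) ⇒ (ii).** We adapt the proof of Kim and McCann (2012, Theorem 2.10). Fix $y,z$, a curve $\theta_t$ along which $\varphi_y$ is affine, and a time $t_0$. Put $\zeta=\dot\theta_{t_0}$. Since the score has convex range, there is a smooth curve $(y_s)_{0\le s\le1}$ from $y$ to $z$ along which $\nabla_\theta\ell(y_s,\theta_{t_0})$ is affine.

Define
$$u(s,t)=\ell(y_s,\theta_t)-\ell(y,\theta_t),\qquad q(s)=\partial_t^2u(s,t_0)+\{\partial_tu(s,t_0)\}^2.$$
The function $\partial_tu(s,t_0)$ is affine in $s$ and vanishes at $0$. It therefore equals $\kappa s$, where $\kappa=\dot y_s^\top M(y_s,\theta_{t_0})\zeta$ for every $s$.

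Clearly $q(0)=0$, and $q'(0)=\dot y_0^\top\partial_t^2\varphi_y(\theta_t)=0$. By (S1) and (6), applied at $(y_s,\theta_{t_0})$,
$$q''(s)=\mathfrak S(\dot y_s,\zeta)+2\kappa^2\ge0.$$
Hence $q(1)\ge0$. Since $\partial_t^2r_y(z,\theta_t)|_{t_0}=e^{u(1,t_0)}q(1)$, this proves (ii).

**Arbitrary priors.** Fix $y$ and $p_0\in\varphi_y(\Theta)$, and write $R_z=r_y(z,\cdot)\circ\varphi_y^{-1}$. We have $R_y\equiv1$ and $\nabla_zR_z(p)|_{z=y}=p$. Hence $\nabla_pR_z(p_0)=z-y+o(|z-y|)$.

Let $z$ range over the $2d$ points $y\pm\varepsilon e_i$, with $\varepsilon$ small and fixed. Positivity and convexity give
$$\sum_zR_z(p)\ge\max_z\nabla_pR_z(p_0)^\top(p-p_0)\ge\frac{\varepsilon|p-p_0|}{2\sqrt d}.$$
At $p=\varphi_y(\theta)$, the left side has posterior mean $\sum_zf(z)/f(y)<\infty$. Thus $\varphi_y$ is posterior integrable, and its mean lies in the open convex set $\varphi_y(\Theta)$.

By Jensen's inequality, the point (7) satisfies (3). Uniqueness follows from the last claim of Lemma 2.1 and the injectivity of $\varphi_y$. ∎

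### S2.2 Proofs of Corollaries 3.1 and 3.2

When $\varphi_y(\Theta)$ is convex, (S2) shows that (6) is equivalent to the convexity of each $D_\xi^2f_\theta(y)/f_\theta(y)$ as a function of $\varphi_y(\theta)$.

In Corollary 3.1, both $\varphi_y$ and the score are strictly increasing functions on intervals. Assumption 3.1 and the range condition therefore hold. Put $\chi=\partial_y^2f_\theta/f_\theta$, and let primes denote derivatives in $\theta$. The determinant is the Wronskian of $(f_\theta,f_\theta\varphi_y,f_\theta\chi)$, which equals
$$f_\theta^3(\varphi_y'\chi''-\varphi_y''\chi')=f_\theta^3M^3\,\frac{d^2\chi}{d\varphi_y^2}.$$

In Corollary 3.2, $\Psi$ is differentiable and strictly convex on $\mathbb R^d$. Its gradient is therefore injective with open convex range (Rockafellar, 1970, Theorem 26.5). The score is $p=\nabla\Psi(y-\theta)$ and $\varphi_y=-p$, so Assumption 3.1 and the range condition hold. Finally, $D_\xi^2f_\theta/f_\theta=(\xi^\top p)^2-\xi^\top V(p)\xi$. ∎

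## S3 Proofs of Section 4

### S3.1 Proof of Theorem 4.1

If $\ell_1$ has the stated form, then $\log r_y(z,\theta)$ is affine in $\eta(\theta)$. Any $\theta_t$ with $\eta(\theta_t)=(1-t)\eta(\theta_0)+t\eta(\theta_1)$ satisfies (4). This holds for every $n\geq1$.

Conversely, suppose the model is focal. By (5), each set $\varphi_y(\Theta)$ is convex. In the manner of Dynkin (1951), fix $\theta_*$ and let $W$ be the linear span of the *generators*
$$\theta\mapsto\partial_j\ell_1(x,\theta)-\partial_j\ell_1(x,\theta_*),$$
where $x$ is any sample point and $\partial_j$ differentiates in its $j$th coordinate. A list of distinct generators involving at most $n$ values of $x$ is a coordinate projection of $\varphi_y-\varphi_y(\theta_*)$ for a suitable $y$. Its range is therefore convex.

Suppose $\dim W>d$. We can choose $d+1$ independent generators involving at most $n$ values of $x$. This is clear if $n\ge d+1$. Under the rank hypothesis, $d$ of them can be taken at a single $x$.

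The range of this list is convex, contains $0$ and spans $\mathbb R^{d+1}$, so it has nonempty interior. But a smooth image of $\Theta\subseteq\mathbb R^d$ has measure zero in $\mathbb R^{d+1}$. Hence $k=\dim W\le d$.

In the same way, choose a basis $\eta=(\eta_1,\dots,\eta_k)$ of generators involving at most $n$ values of $x$. Its range is convex. Integrating along a path from a fixed $x_*$ to $x$ shows that
$$\ell_1(x,\cdot)-\ell_1(x,\theta_*)-\ell_1(x_*,\cdot)+\ell_1(x_*,\theta_*)$$
belongs to the finite-dimensional space $W$. Writing it as $\eta^\top T(x)$ gives the representation. ∎

### S3.2 Proof of Theorem 4.2

Gaussian models are focal by the first paragraph of Section S3.1. Conversely, suppose the model is focal, and put $R_x(u)=e^{\Psi(x)-\Psi(x+u)}$. By (4) and (5), for all $x_0,x_1,t$ there is $x_t$ with
$$R_{x_t}\le(1-t)R_{x_0}+tR_{x_1},\qquad\nabla\Psi(x_t)=(1-t)\nabla\Psi(x_0)+t\nabla\Psi(x_1).\tag{S3}$$

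**Step 1: $\Psi$ is convex and $\nabla\Psi$ is a homeomorphism of $\mathbb R^d$.** Fix $p$. By the growth condition, $q(x)=e^{p^\top x-\Psi(x)}$ has finite moments of all orders and attains its maximum. Let $x_0,x_1$ be maximizers. Multiplying the inequality in (S3) by $e^{p^\top u}$ gives
$$\frac{q(x_{1/2}+u)}{q(x_{1/2})}\le\frac{q(x_0+u)+q(x_1+u)}{2\max q}.$$
The integral over $u$ of the left side is at least that of the right side, so the two sides are equal. After normalization, their covariance matrices differ by $(x_0-x_1)(x_0-x_1)^\top/4$. Hence $x_0=x_1$.

The unique maximizer $x(p)$ is locally bounded in $p$, and thus continuous. It is injective because $\nabla\Psi(x(p))=p$, so its range is open by invariance of domain. Its range is also closed, being the set of points at which $\Psi$ lies globally above its tangent plane. The range is therefore $\mathbb R^d$, which proves the claim.

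**Step 2: reduction to functions of one variable.** By (S3), $p\mapsto R_{x(p)}(u)$ is convex on $\mathbb R^d$. By Step 1, it is at most $e^{-p^\top u}$. It is thus bounded, hence constant, on every line orthogonal to $u$.

For $\xi\ne0$, it follows that $\Psi(x+s\xi)-\Psi(x)$ depends on $x$ only through $\xi^\top\nabla\Psi(x)$. Differentiating twice in $s$ gives
$$\xi^\top\nabla^2\Psi(x)\xi=h_\xi(\xi^\top\nabla\Psi(x))\tag{S4}$$
for a continuous function $h_\xi:\mathbb R\to[0,\infty)$.

**Step 3: $h_\xi$ is constant.** Since $d\ge2$, we can choose $\zeta$ linearly independent of $\xi$. The parallelogram identity and the surjectivity of $\nabla\Psi$ give an equation of Kac–Bernstein type,
$$h_{\xi+\zeta}(a+b)+h_{\xi-\zeta}(a-b)=2h_\xi(a)+2h_\zeta(b),\qquad a,b\in\mathbb R.$$
Applying $\partial_a^2-\partial_b^2$ in the sense of distributions yields $h_\xi''(a)=h_\zeta''(b)$. Hence $h_\xi$ is a polynomial of degree at most two.

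By (S4), $v(s)=\xi^\top\nabla\Psi(s\xi)$ solves $v'=h_\xi(v)$ on all of $\mathbb R$. Convexity and the growth condition give $v(s)\to\infty$ as $s\to\infty$. A positive quadratic coefficient would then force blow-up in finite time. Being nonnegative on $\mathbb R$, $h_\xi$ must therefore be constant.

Thus $\nabla^2\Psi$ is constant, and the model is Gaussian. ∎

### S3.3 Proof of Theorem 4.3

Put $\beta=(\nu+d)/2$, $w(\theta)=(\nu+|\theta-y|^2)^{-1}$ and $\mu(\theta)=w(\theta)(\theta-y)$. Both $w$ and $\mu$ are bounded, and
$$r_y(y+u,\theta)=\{1-2u^\top\mu(\theta)+|u|^2w(\theta)\}^{-\beta},\qquad |\mu|^2+\nu w^2=w.$$
By Jensen's inequality, their posterior means satisfy $|\bar\mu|^2+\nu\bar w^2\le\bar w$. The polynomial $\nu w^2-w+|\bar\mu|^2$ therefore has real roots, and the larger one satisfies
$$w^*=\frac{1+\sqrt{1-4\nu|\bar\mu|^2}}{2\nu}\ge\bar w.$$

The point $\theta^*=y+\bar\mu/w^*$ has $w(\theta^*)=w^*$ and $\mu(\theta^*)=\bar\mu$. Since $t\mapsto t^{-\beta}$ is decreasing and convex,
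$$r_y(y+u,\theta^*)\le(1-2u^\top\bar\mu+|u|^2\bar w)^{-\beta}\le\mathbb E[r_y(y+u,\theta)\mid y].$$
Hence $\theta^*$ is a focal point, and $|\theta^*-y|^2=1/w^*-\nu\le\nu$. The map $\varphi_y=2\beta\mu$ is injective on the ball $|\theta-y|\le\sqrt\nu$, so Lemma 2.1 gives uniqueness there. ∎

## S4 Proof of Theorem 5.1

Put $v=2\log g-\log\det I$. For $\theta\in N$, define
$$T_n(\theta)=\sqrt n\,\{2\lambda_\theta(Y)-d\log(2\pi/n)-v(\theta)\},\qquad G_n(t,\theta)=n^{d/4}P_\theta(T_n(\theta)<t).$$
Then
$$n^{d/4}\{1-p_Y(\theta)\}=G_n(T_n(\theta),\theta).\tag{S5}$$
We first show that, for every deterministic sequence $\theta_n\to\theta_0$,
$$G_n(t,\theta_n)\to G(t):=\frac{\mathbb E(t-\gamma Z')_+^{d/2}}{2^{d/2}\Gamma(1+d/2)}.\tag{S6}$$

### S4.1 Expansion of the test statistic

Let the sample be drawn under $\theta_n$. Put $L(\theta)=\sum_i\ell_1(X_i,\theta)$, $\rho=n^{-2/5}$, and
$$U_n=n^{-1/4}I(\theta_n)^{-1/2}\nabla L(\theta_n),\qquad A_n=n^{-1/2}\sum_ia(X_i,\theta_n).$$
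Let $B\subseteq N$ be the closed ball of radius $\delta$ around $\theta_0$, with $\delta$ chosen below.

Let $E_n$ be the event that the sample means of $H$, of the $w_j$, and of $\nabla\ell_1,\nabla^2\ell_1,\nabla b$ at $\theta_n$ are all within $\rho$ of their expectations. These variables have bounded moments of every order. The Rosenthal and Markov inequalities thus give $P(E_n^c)=O(n^{-k})$ for every $k$. The estimates below hold uniformly on $E_n$ for large $n$.

The derivatives of $L/n$ of orders one to four are bounded on $N$, with a bound independent of $\delta$. For $\delta$ small enough, we therefore have $-\nabla^2L\succeq cn\,\mathrm{Id}$ on $B$ for some $c>0$. The maximizer $\hat\theta$ of $L$ on $B$ is interior, and
$$\hat\theta-\theta_n=I(\theta_n)^{-1}\nabla L(\theta_n)/n+O(\rho^2)=O(\rho).\tag{S7}$$
Since $\mathbb E_{\theta_n}w_j\to\mathbb E_{\theta_0}w_j<0$, we also have $L\le L(\hat\theta)-cn$ outside $B$, after reducing $c$.

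Substitute $\theta=\hat\theta+u/\sqrt n$ in the integral defining $f(Y)$. For $|u|\le\log n$, the integrand is its Gaussian approximation times $1+n^{-1/2}P(u)+O(n^{-1}\log^6n)$, where $P$ is an odd polynomial. The relative contribution of the remaining parameters is $O(n^{-k})$ for every $k$. Hence
$$2\log f(Y)=2L(\hat\theta)+2\log g(\hat\theta)+d\log(2\pi/n)-\log\det\{-\nabla^2L(\hat\theta)/n\}+O(\rho^2).\tag{S8}$$

Let $\bar b$ be the sample mean of $b$. Because $-\nabla^2L(\hat\theta)/n=I(\hat\theta)+O(\rho)$,
$$-\log\det\{-\nabla^2L(\hat\theta)/n\}=-\log\det I(\hat\theta)+\bar b(\hat\theta)+O(\rho^2).$$
Differentiating $\mathbb E_\theta b=0$ gives $\mathbb E_\theta\nabla b=-\mathbb E_\theta[b\nabla\ell_1]$. A Taylor expansion and (S7) then give $\bar b(\hat\theta)=A_n/\sqrt n+O(\rho^2)$. As $\sqrt n\rho^2\to0$, we obtain, uniformly for $\theta\in B$,
$$T_n(\theta)=\sqrt n\,\{2L(\hat\theta)-2L(\theta)+v(\hat\theta)-v(\theta)\}+A_n+o(1).$$

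The expression in braces vanishes at $\hat\theta$. It is at least $cn|\theta-\hat\theta|^2-C|\theta-\hat\theta|\ge-C^2/(4cn)$. Therefore
$$T_n(\hat\theta)=A_n+o(1),\qquad\inf_BT_n=A_n+o(1).\tag{S9}$$
At $\theta=\theta_n$, we have $2\sqrt n\{L(\hat\theta)-L(\theta_n)\}=|U_n|^2(1+O(\rho))$ and $\sqrt n\,|v(\hat\theta)-v(\theta_n)|\le Cn^{-1/4}|U_n|$. Therefore
$$T_n(\theta_n)=|U_n|^2+A_n+o(1)(1+|U_n|^2).\tag{S10}$$

### S4.2 A small-ball estimate

We use the Fourier approach to local limit theorems (Breiman, 1968, Chapter 10). Let $Q_n$ be $n^{d/4}$ times the law of $(U_n,A_n)$, and let $Q=(2\pi)^{-d/2}du\otimes\mathcal N(0,\gamma^2)$.

The vector $(n^{-1/4}U_n,A_n)$ is a normalized sum of centered i.i.d. vectors with bounded third moments. Its covariance is $\operatorname{diag}(\mathrm{Id},\gamma_n^2)$, where $\gamma_n\to\gamma$. Let $\chi_n(s,\omega)$ be its characteristic function. A third-order Taylor bound gives $\chi_n(s,\omega)\to e^{-(|s|^2+\gamma^2\omega^2)/2}$. For fixed $K,\omega$ and large $n$, it also gives $|\chi_n(s,\omega)|\le2e^{-|s|^2/4}$ on $|s|\le Kn^{1/4}$.

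Let $h(u)=\int\check h(s)e^{is^\top u}ds$ be integrable, with $\check h$ continuous and compactly supported. By dominated convergence,
$$\int h(u)e^{i\omega a}\,dQ_n=\int\check h(n^{-1/4}s)\chi_n(s,\omega)\,ds\ \longrightarrow\ \int h(u)e^{i\omega a}\,dQ.\tag{S11}$$
Choose such an $h$ that is strictly positive, and apply (S11) to each function $h(u)e^{is_0^\top u}$. Lévy's continuity theorem shows that $hQ_n\to hQ$ weakly. Hence $Q_n\to Q$ vaguely.

It remains to control large values of $|A_n|$. Applying the identity in (S11) to translates of $h$, and covering by unit balls, gives
$$\sup_xP(|U_n-x|\le R)\le CR^dn^{-d/4},\qquad R\ge1.$$
The same bound holds for the contribution to $U_n$ of either half of the sample. If $|A_n|>R$, then one half contributes more than $R/2$ to $A_n$ in absolute value, an event of probability $O(R^{-k})$ for every $k$. Conditioning on that half yields
$$Q_n\{|u|^2\le6R,\ |a|>R\}\le C_kR^{d/2-k}.\tag{S12}$$

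Fix $t$ and $\kappa\ge1/2$, and consider the set $\{\kappa|u|^2+a<t\}$. For $R\geq\max(1,|t|)$, its part with $R<|a|\le2R$ is covered by (S12). Summing over dyadic values of $R$, with $k>d/2$, shows that its part with $|a|>R$ has uniformly small mass for large $R$. The remaining part is bounded and has $Q$-null boundary. Thus
$$Q_n\{\kappa|u|^2+a<t\}\to Q\{\kappa|u|^2+a<t\}=\kappa^{-d/2}G(t).$$
Combining this with (S10), the bound on $P(E_n^c)$ and the continuity of $G$ proves (S6).

### S4.3 Conclusion

The sequence in (S6) is arbitrary, each $G_n$ is nondecreasing in $t$, and $G$ is continuous. The convergence is therefore uniform over bounded $t$ and over $|\theta-\theta_0|\le C\rho$.

Now take $\theta_n\equiv\theta_0$ and work on $E_n$. If $|\theta-\hat\theta|>\rho$, then $L(\theta)\le L(\hat\theta)-cn\rho^2/2$. By (2) and (S8),
$$p_Y(\theta)\le Cn^{d/2}e^{-cn^{1/5}/2}\to0$$
uniformly over these parameters.

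All other parameters lie within $C\rho$ of $\theta_0$. For them we use (S5), (S9), the uniform convergence of $G_n$ and the tightness of $A_n$. This gives
$$n^{d/4}D_n=G(A_n)+o_P(1).$$
Since $A_n\to\gamma Z$ in law, the limit is $G(\gamma Z)$, as claimed. If $\gamma>0$, this limit is almost surely positive. A focal point forces $D_n=0$, so the probability that one exists tends to zero. ∎
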